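\documentclass[twocolumn,prl]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\md}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathsf E}
\newcommand{\Col}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\dt}{\Delta t}

\begin{document}

\title{Squeezing Beats Two Delta-Function Kicks by up to One Plus the Mass Ratio in Constant-Rate Collisional Baths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pair of delta-function kicks minimizes the work of rapid driving in underdamped Langevin dynamics. I determine how far this can be improved when the same linear friction comes from collisions with molecules $\mu$ times as heavy as the particle, with rate and impact geometry independent of velocity. To leading order in the duration, no protocol saves more than $1+\mu$ times the work saved by two kicks. A fine-scale compression before the first kick and expansion after the second always improves on the kicks alone, and approaches the factor $1+\mu$ under strong driving. For large translations of a harmonic trap, control of its centre and stiffness asymptotically attains the corresponding bound at any fixed duration. For a uniform change of force in one dimension, I find the optimal gain exactly as $\mu\to\infty$ below a critical force, above which it diverges. For hard spheres and a strong uniform change of force, the optimal gain tends to $\sqrt{1+\mu}$.
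\end{abstract}

\maketitle

Minimum-work protocols are singular at their endpoints. Overdamped systems require jumps in the control~\cite{Schmiedl,STEP}, and an inertial particle in a harmonic trap also requires delta-function kicks~\cite{Gomez}. Blaber~\cite{Blaber} recently traced the kicks to kinematics and found their short-time form for general potentials. For Klein--Kramers dynamics with mass $m$ and damping rate $\xi$, his two-kick protocol (the $\delta$-STEP) of duration $\dt$ saves
\begin{align}
S_\delta=\frac{\F^2\dt}{4m\xi}\ ,\qquad \F^2\equiv\av{|\Delta F|^2}_0\ ,
\label{eq:blaber}
\end{align}
relative to an instantaneous switch, to leading order. Here $\Delta F$ is the final minus the initial force and $\av{\cdots}_0$ is the initial equilibrium average.

For Klein--Kramers dynamics this matches the optimal-transport bound on entropy production~\cite{Aurell}, which Dechant and Sakurai extended to inertial systems~\cite{Dechant} (see also Ref.~\cite{Sabbagh}). That dynamics, however, describes the limit of infinitely light bath molecules. Collisions of finite size, as in the Andersen thermostat~\cite{Andersen}, can give exactly the same linear friction, and two kicks then still save Eq.~\eqref{eq:blaber}. Entropy dissipation by such collisions has been bounded in studies of relaxation to equilibrium~\cite{Bisi}, but those bounds do not say what driving can achieve.

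In this letter, I show that for these baths Eq.~\eqref{eq:blaber} is never the optimum, and that the largest possible improvement is exactly one plus the ratio of molecule mass to particle mass. The Langevin speed limit~\cite{Dechant} fails by the same sharp factor. The mechanism goes back to Wannier's observation that a drifting ion acquires random motion in addition to its drift~\cite{Wannier}. A final kick retrieves only the energy of the drift, while an expansion can retrieve the rest.

\textit{Collisional dynamics}---I use units with $m=k_{\rm B}T=1$. The system has position $r$ and momentum $p$ in $\mathbb R^d$ and starts in equilibrium with $H_0=|p|^2/2+V_0(r)$. At time $\dt$ the potential must be $V_{\rm f}$. Throughout, both potentials are $C^2$ with second derivatives of polynomial growth, $V_0$ is bounded below, and $e^{-V_0}$ has finite moments of all orders. The force change $\Delta F=-\nabla(V_{\rm f}-V_0)$ is Lipschitz and not identically zero.

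A bath molecule has mass $\mu>0$ and velocity $w/\sqrt\mu$, with $w$ a standard Gaussian vector. An elastic collision along the range of an orthogonal projector $P$ gives
\begin{align}
p'&=p+P[(a-1)p+bw]\ ,\nonumber\\
w'&=w+P[bp-(1+a)w]\ ,\label{eq:collision}
\end{align}
with $a=(1-\mu)/(1+\mu)$ and $b=2\sqrt\mu/(1+\mu)$. Since $a^2+b^2=1$, this map is orthogonal and is its own inverse. Let $\E$ denote the average over $w$ and an independent random $P$. Collisions occur with rate $B(p,w,P)$, so they act on observables through
\begin{align}
\Col g(p)=\E\{B[g(p')-g(p)]\}\ .
\end{align}

The main case is the \emph{constant-rate bath}, in which $B$ is constant and $\E[BP]=\nu I$ with $\nu>0$. For example, $P$ may project on a random direction, or on the coordinates of one random particle in a many-body system. The latter choice with $\mu=1$ is the Andersen thermostat. Equation~\eqref{eq:collision} gives
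\begin{align}
\Col p&=-\xi p\ ,\nonumber\\
\Col\tfrac12|p|^2&=-\eta(|p|^2-d)\ ,\label{eq:moments}\\
\tfrac12\E[B|p'-p|^2]&=\eta(\mu|p|^2+d)\ ,\nonumber
\end{align}
where
\begin{align}
\xi=\nu(1-a)\ ,\qquad \eta=\frac{\nu b^2}{2}=\frac{\xi}{1+\mu}\ .
\end{align}
Klein--Kramers dynamics has $\eta=\xi$. I also consider \emph{hard spheres}, where $P=nn^{\sf T}$ for a uniformly random unit vector $n$ and $B=\nu|n\cdot(p-w/\sqrt\mu)|$. In both cases $B$ is invariant under Eq.~\eqref{eq:collision}.

A \emph{protocol} is any invertible, volume-preserving evolution of phase space between collisions, prescribed in advance, along which $\dot r=p$. This includes time-dependent potentials, any number of position-dependent kicks, and moving hard walls. I require that $\av{|p|^3}$ stay bounded during the protocol and that the final mean of $V_0$ be finite. The work is the change in system energy plus the heat $Q=\sum(|w'|^2-|w|^2)/2$, summed over collisions. The saved work $\av{V_{\rm f}-V_0}_0-\av W$ is therefore
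\begin{align}
\av{W_{\rm saved}}=\int_0^{\dt}\md t\,\av{\Delta F\cdot p}-\av{\Delta H_0+Q}\ ,
\label{eq:saved}
\end{align}
where $\Delta H_0$ is the change in $H_0$ along the trajectory. Let $S(\dt)$ be its supremum over all protocols.

The short-time expansion of Ref.~\cite{Blaber} uses the bath only through its action on functions linear in $p$. To state its outcome for either bath, define
\begin{align}
D(u,s)=\left\langle\Col\!\left[\frac{|p-u|^2}{2s}-\frac{|p|^2}{2}\right]\right\rangle_{p\sim\mathcal N(u,sI)} .
\label{eq:D}
\end{align}
The drag power at drift velocity $A$ is $D(A,1)=-A\cdot\av{\Col p}$. Kicks $\pm A(r)$ then save $\dt\av{\Delta F\cdot A-D(A,1)}_0$ to leading order, and $S_\delta$ denotes the maximum over $A$. For a constant-rate bath $D(A,1)=\xi|A|^2$, which gives Eq.~\eqref{eq:blaber}. I measure the possible improvement by the \emph{gains}
\begin{align}
G_-=\liminf_{\dt\to0}\frac{S(\dt)}{S_\delta}\ ,\quad
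G_+=\limsup_{\dt\to0}\frac{S(\dt)}{S_\delta}\ .
\end{align}

\textit{A bound for every protocol}---The first result limits what any protocol can save.

\textbf{Theorem 1.} \emph{In a constant-rate bath, every protocol of any duration satisfies}
\begin{align}
\av{W_{\rm saved}}\le\frac{1+\mu}{4\xi}\int_0^{\dt}\md t\,\av{|\Delta F|^2}\ ,
\label{eq:ceiling}
\end{align}
\emph{and $G_+\le1+\mu$. For any initial density with finite second moments, if the initial and final entropies are finite, the entropy production obeys}
\begin{align}
\Sigma\ge\frac{\xi}{1+\mu}\,\frac{\mathcal W^2}{\dt}\ ,
\label{eq:speed}
\end{align}
\emph{where $\mathcal W$ is the quadratic Wasserstein distance between the initial and final position distributions.}

The proof compares the process with a reversed one, as in Refs.~\cite{Crooks,Kawai}, but with modified collision rates. Let $\Pi_0$ be the initial density of $z=(r,p)$ and $\tilde\Pi$ any probability density. Let $\psi(p,w)$ be any function, which may also depend on $t$, $r$ and $P$. Whenever the terms are integrable (Supplemental Material S1),
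\begin{align}
&\left\langle\ln\frac{\Pi_0(z_0)}{\tilde\Pi(z_{\dt})}+Q\right\rangle\ge\int_0^{\dt}\md t\,\av\Psi\ ,\label{eq:path}\\
&\Psi\equiv\E\{B[\psi(p,w)+1-e^{\psi(p',w')}]\}\ .\nonumber
\end{align}
For a vector field $c(r,t)$, take $\psi=b\,Pc\cdot w'-b^2|Pc|^2/2$. Evaluating $\psi$ at $(p',w')$ replaces $w'$ by $w$, so $\E e^{\psi(p',w')}=1$. It follows that
\begin{align}
\Psi=\eta\,(2c\cdot p-|c|^2)\ .
\label{eq:linear}
\end{align}
With $\tilde\Pi=\Pi_0\propto e^{-H_0}$ and $c=\Delta F/(2\eta)$, Eqs.~\eqref{eq:saved} and \eqref{eq:path} give Eq.~\eqref{eq:ceiling}. Protocols that save work move the system only a root-mean-square distance $\mathcal O(\sqrt{\dt})$ (Supplemental Material S1), so $G_+\le1+\mu$.

If $\tilde\Pi$ is instead the true final density, the left side of Eq.~\eqref{eq:path} is $\Sigma$. Taking $c$ to be the local mean velocity $\bar v(r,t)$ gives $\Sigma\ge\eta\int\md t\av{|\bar v|^2}$. Any velocity field that carries one distribution to the other has $\int\md t\av{|\bar v|^2}\ge\mathcal W^2/\dt$~\cite{Benamou}, which proves Eq.~\eqref{eq:speed}.

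For equal masses and random impact directions, the inequality $\dot\Sigma\ge\eta\av{|\bar v|^2}$ also follows from the entropy dissipation estimate of Bisi, Ca\~nizo and Lods~\cite{Bisi}. The main question is whether forces that depend only on position can reach these bounds.

\textit{Squeezed kicks}---Divide space into small cubic cells and compress the contents of each cell by a factor $\sqrt s$ in every direction. This raises the kinetic temperature to $s$. Kick each cell by a local velocity $u(r)$ and carry it along inside walls. At the end, undo the kick and expand the cells until they fill space again. I call this the \emph{squeezed $\delta$-STEP}. Compression and expansion each take four kicks, and because the cells are small they release negligible heat.

Supplemental Material S2 constructs the protocol and proves, for either bath,
\begin{align}
\liminf_{\dt\to0}\frac{S(\dt)}{\dt}\ge\av{\Delta F\cdot u-D(u,s)}_0
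\label{eq:construction}
\end{align}
for every $s>1$ and every gradient $u$ of a smooth compactly supported function. For a constant-rate bath, Eq.~\eqref{eq:moments} gives
\begin{align}
D(u,s)=\eta\left[|u|^2+\frac{\mu|u|^2}{s}+d\,\frac{(s-1)^2}{s}\right] .
\label{eq:cost}
\end{align}
Of the drag power $\xi|u|^2$, only the first term passes directly to the bath. The remainder $\mu\eta|u|^2$ becomes random motion of the particle, which the expansion divides by $s$. The last term is the cost of running hotter than the bath. It is quadratic in $s-1$, so some squeezing always pays.

\textbf{Theorem 2.} \emph{In a constant-rate bath,}
\begin{align}
G_-\ge\frac{4\xi}{\F^2}\max_{v\ge0}\Big\{&\F v-\eta v^2\nonumber\\
&-2\eta d\big(\sqrt{1+\mu v^2/d}-1\big)\Big\}\ .
\label{eq:gain}
\end{align}
\emph{In particular $G_->1$. If $\F\ge F_{\rm c}\equiv2\eta\sqrt{d\mu}$, then}
\begin{align}
(1+\mu)\Big(1-\frac{F_{\rm c}}{\F}\Big)^2\le G_-\le G_+\le1+\mu\ .
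\label{eq:sandwich}
\end{align}

To prove this, let $u$ tend to $v\Delta F/\F$ in mean square, by cutting off and smoothing $V_{\rm f}-V_0$. The choice $s=\sqrt{1+\mu v^2/d}$ in Eqs.~\eqref{eq:construction} and \eqref{eq:cost} gives Eq.~\eqref{eq:gain}. For $y>0$, the inequality $\sqrt{1+y}-1<y/2$ then gives $G_->1$, and $\sqrt{1+y}-1\le\sqrt y$ gives Eq.~\eqref{eq:sandwich}.

The factor $1+\mu$ is thus approached in any landscape once $\F\gg F_{\rm c}$. The barrier-crossing example of Ref.~\cite{Blaber} has $d=1$ and $\F=16\xi$. With an Andersen thermostat of the same damping rate, $v=15$ in Eq.~\eqref{eq:gain} places its optimal gain between $1.77$ and $2$.

\textit{Light particles and hard spheres}---Other choices of $\psi$ show that the squeezed $\delta$-STEP is asymptotically optimal in two further regimes (Supplemental Material S3 and S4). In the first, $F_{\rm c}$ becomes a true threshold.

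\textbf{Theorem 3.} \emph{Consider a constant-rate bath with $d=1$ and constant $\Delta F=fF_{\rm c}$. For fixed $0<f<1$,}
\begin{align}
\lim_{\mu\to\infty}G_\pm=\frac{2}{1+\sqrt{1-f^2}}\ .
\label{eq:light}
\end{align}
\emph{For fixed $f>1$, both gains are of order $\mu$.}

The optimal gain for a light particle therefore rises from one to two below the threshold and is unbounded above it. The second regime has nonlinear drag.

\textbf{Theorem 4.} \emph{For hard spheres and constant $\Delta F$, at fixed $\mu$,}
\begin{align}
\lim_{|\Delta F|\to\infty}G_\pm=\sqrt{1+\mu}\ .
\end{align}

\textit{Driven harmonic trap}---For large displacements, neither fine cells nor a short duration is needed. Take $V_0=k|r|^2/2$ and $V_{\rm f}=k|r-\Delta\lambda|^2/2$ in a constant-rate bath. At fixed stiffness the mean work depends only on the mean trajectory, which obeys the same equation as in Klein--Kramers dynamics. The optimum is then the known value $k|\Delta\lambda|^2/(2+k\dt/\xi)$~\cite{Gomez}.

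\textbf{Theorem 5.} \emph{For these potentials in a constant-rate bath, every protocol of any duration satisfies}
\begin{align}
\av W\ge W_*\equiv\frac{k|\Delta\lambda|^2}{2+(1+\mu)k\dt/\xi}\ .
\label{eq:harmonic}
\end{align}
\emph{At fixed $\dt$, protocols using only two uniform kicks and a harmonic trap of time-dependent centre and positive stiffness achieve $\av W/W_*\to1$ as $|\Delta\lambda|\to\infty$. They also show that the constant in Eq.~\eqref{eq:speed} is optimal.}

The protocol (Supplemental Material S5) kicks by $\pm u$, with $u=\Delta\lambda/(\dt+2\eta/k)$. In between it applies the force $\xi u-\kappa(t)(r-ut)$, where
\begin{align}
\kappa(t)=\Gamma^2\big[4e^{4\Gamma(\dt-t)}-1\big]
\label{eq:stiffness}
\end{align}
and $\Gamma$ is large. The steadily softening trap extracts the random motion created by each collision before it can pass to the bath.

\textit{Discussion}---In a constant-rate bath, momentum relaxes at rate $\xi$ and kinetic energy at rate $2\eta$. The first rate sets the work saved by two kicks, while the second sets the optimum under strong driving. Klein--Kramers dynamics ties the two rates together and hides this distinction. Kicks remain part of every protocol above, in line with the kinematic argument of Ref.~\cite{Blaber}, but under strong driving they impart a drift $1+\mu$ times larger.

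For levitated nanoparticles $\mu$ is tiny, and within this model Theorem 1 leaves essentially nothing to gain over the $\delta$-STEP. For an Andersen thermostat the limit is a factor of two. Light ions in a heavier buffer gas are a natural place to look for larger gains.

At finite $\mu$ and intermediate force, Theorems 1 and 2 only bracket the optimal gain, and I have not determined its value. The threshold of Theorem 3 is proved only in one dimension. The squeezed $\delta$-STEP also assumes unlimited force and spatial resolution. How much of its gain survives experimental limits on these remains open.

\onecolumngrid
\clearpage
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{S1. Path inequality and displacement bound}

A history consists of the initial state $z_0$ and the collision data $(t_i,P_i,w_i)$, $i=1,\dots,N$. With $\phi$ the standard Gaussian density, its density with respect to Lebesgue measure and the law of the $P_i$ is
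\begin{align}
\Pi_0(z_0)\,\exp\Big(-\int_0^{\dt}\md t\,\E B\Big)\prod_i B_i\,\phi(w_i)\ .
\end{align}
Define a second process that starts from $\tilde\Pi$ at time $\dt$ and follows the inverse evolution backward in time. At momentum $p$ it draws $(P,w)$ with rate $Be^{\psi(p',w')}$ in place of $B$, and jumps to $p'$. The collision map is its own inverse and preserves $B$. The density for retracing the given history is therefore
\begin{align}
\tilde\Pi(z_{\dt})\,\exp\Big(-\int_0^{\dt}\md t\,\E[Be^{\psi(p',w')}]\Big)\prod_i B_i\,\phi(w_i')\,e^{\psi(p_i,w_i)}
\end{align}
in the variables $(z_{\dt},w_1',\dots,w_N')$, and its total mass is at most one.

At fixed $t_i$ and $P_i$, the map $(z_0,w_1,\dots,w_N)\mapsto(z_{\dt},w_1',\dots,w_N')$ is a composition of volume-preserving bijections. The forward average of the ratio of the two densities is thus at most one:
\begin{align}
\left\langle\frac{\tilde\Pi(z_{\dt})}{\Pi_0(z_0)}\exp\Big(-Q+\sum_i\psi(p_i,w_i)+\int_0^{\dt}\md t\,\E\{B[1-e^{\psi(p',w')}]\}\Big)\right\rangle\le1\ .
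\end{align}
Jensen's inequality and $\av{\sum_i\psi(p_i,w_i)}=\int\md t\,\av{\E[B\psi]}$ give Eq.~\eqref{eq:path}.

To complete Theorem 1, consider a protocol with $\av{W_{\rm saved}}\ge0$ and $\dt\le1$. Set $\mathcal K=\int\md t\,\av{|p|^2}$, so that $\av{|r_t-r_0|^2}\le\mathcal K\dt$. Since $H_0$ is bounded below and $\av Q=\eta(\mathcal K-d\dt)$, we have $\av{\Delta H_0+Q}\ge\eta\mathcal K-C$ with $C$ independent of the protocol. If $L$ is the Lipschitz constant of $\Delta F$, Eq.~\eqref{eq:saved} and the Cauchy--Schwarz inequality give
\begin{align}
\eta\mathcal K-C\le\F\sqrt{\mathcal K\dt}+L\mathcal K\dt\ .
\end{align}
Hence $\mathcal K$ is bounded once $L\dt\le\eta/2$. It follows that $\av{|\Delta F|^2}\le\F^2+\mathcal O(\sqrt{\dt})$ in Eq.~\eqref{eq:ceiling}, uniformly over times and over these protocols.

\section*{S2. Construction of the squeezed $\delta$-STEP}

We prove Eq.~\eqref{eq:construction}. Fix $u$ and $\sigma=\sqrt s>1$, and take $\dt$ small depending on them. The protocol has two small parameters. We send $\theta\to0$ and then $\epsilon\to0$, both at fixed $\dt$. Set $\ell=\theta^n$, where the integer $n$ is chosen below, and set $h=\theta\ell$ and $t_*=\dt-6h$. Positive constants $c$ and $C$ are independent of $\theta$.

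The cells are $r_j+K$, with $r_j\in\ell\mathbb Z^d$ and $K=[-\ell/2,\ell/2]^d$. Write $u_j=u(r_j)$, $\chi(r)=r+t_*u(r)$ and $\zeta=(1+1/\sigma)/2$, so that $1/\sigma<\zeta<1$. Apart from kicks and walls, the potential is switched off during the protocol.

\emph{Telescopes.} As in delta-kick cooling~\cite{Ammann}, a quadratic kick acts as a lens. A lens with symmetric matrix $Y$ is the kick $p\to p+Yx/h$, where $x$ is the position relative to a cell centre. Let $M$ be symmetric and invertible. Consider two sequences of four lenses, separated by free flights of duration $h$. Starting from $(x,p)$, direct substitution gives the positions at the four lenses:
\begin{align}
(M-I,\ M^{-1}-2I,\ M-2I,\ -I):&\qquad x,\quad Mx+hp,\quad hM^{-1}p,\quad -Mx\ ;\label{eq:tel1}\\
(-I,\ M^{-1}-2I,\ M-2I,\ M^{-1}-I):&\qquad x,\quad hp,\quad hM^{-1}p-x,\quad -Mx\ .\label{eq:tel2}
\end{align}
Both telescopes map $(x,p)$ to $(-Mx,-M^{-1}p)$.

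\emph{Protocol.} There are three stages.
\begin{enumerate}
\item Apply telescope~\eqref{eq:tel1} with $M=I/\sigma$ about every $r_j$. The first lens acts on whole cells and is the gradient of a multiple of ${\rm dist}(r,\ell\mathbb Z^d)^2$. The other three act on $r_j+\zeta K$.
\item Kick each box $r_j+K/\sigma$ by $u_j$. Enclose it in hard walls that move with velocity $u_j$ for a time $t_*$. Then remove the walls and kick the box by $-u_j$.
\item Apply telescope~\eqref{eq:tel2} about every $\chi(r_j)$, with $M=\sigma A_j$ and $A_j=(1-\epsilon)\nabla\chi(r_j)$. This matrix is symmetric because $u$ is a gradient. The first three lenses act on $\chi(r_j)+\zeta K$ and the last on $\chi(r_j)+A_jK$.
\end{enumerate}

For small $\dt$, the cubes $r_j+tu_j+\zeta K$ with indices $j\ne j'$ stay at least $c|r_j-r_{j'}|$ apart, and $\chi$ is a diffeomorphism close to the identity. For small $\ell$, Taylor's theorem gives
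\begin{align}
\chi(r_j)+A_jK\subset\chi\big(r_j+(1-\epsilon/2)K\big)\ ,
\end{align}
so these sets are at least $c\epsilon\ell$ apart. We cut off the kick potentials smoothly in the gaps. Each lens is then a globally defined gradient kick of size at most $C/\theta$, and the kicks $\pm u_j$ are gradients of size at most $C$.

Suppose a particle enters stage 1, or enters stage 3 inside a box, with $|p|\le c/\theta$. Then $|hp|\le c\ell$. For small enough $c$, the positions in Eqs.~\eqref{eq:tel1} and \eqref{eq:tel2} lie in the stated lens regions. Unless a collision occurs, the telescope therefore acts exactly.

\emph{Moment bounds.} In stage 2, extend the velocities $u_j$ from the moving boxes to a bounded Lipschitz field $U(r,t)$. By the separation above, its Lipschitz constant can be taken independent of $\ell$. Set $R=1+|p-U|$.

Reflection from either side of a wall preserves $R$, and $\dot R\le CR$ in free flight. Since $|p'|\le|p|+|w|$, a collision increases $R$ by at most $C+|w|$. In both baths $B\le C(R+|w|)$. Hence $\md\av{R^i}/\md t\le C_i\av{R^i}$ for every integer $i\ge1$. The same argument with $U=0$ applies between lenses. Throughout the protocol we therefore have
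\begin{align}
\av{|p|^i}+\av{|r|^i}\le C_i\theta^{-i}\ .
\label{eq:momentbound}
\end{align}

\emph{Reduction to an ideal process.} In the ideal process, stages 1 and 3 act as the exact linear maps on every particle, without collisions. Stage 2 is unchanged. By the preceding argument, the relative momentum $q=p-u_j$ in its second stage has all moments bounded independently of $\theta$, $\epsilon$ and $\dt$.

Couple the real and ideal processes. They agree unless a collision occurs in a telescope or the ideal particle enters a telescope with $|p|>c/\theta$. The first event has probability at most $Ch/\theta=C\theta^n$. By Markov's inequality, the second also has probability $\mathcal O(\theta^n)$.

The final energy and the heat flux $-\Col|p|^2/2$ are bounded by polynomials of some degree $i\ge3$. By Eq.~\eqref{eq:momentbound} and the Cauchy--Schwarz inequality, the mean final energies and the mean heats in stage 2 differ by $\mathcal O(\theta^{n/2-i})$. The mean heat released during the telescopes is $\mathcal O(h\theta^{-3})$. With $n=2i+2$, the difference in mean work vanishes as $\theta\to0$.

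\emph{Work of the ideal process.} Replacing the initial position density by its cell averages changes it by $o(1)$ in total variation as $\ell\to0$. After this replacement and given $j$, stage 2 starts with a uniform position in the box and an independent $q\sim\mathcal N(0,sI)$. Collisionless motion in the box preserves this distribution, and a collision has probability $\mathcal O(\dt)$.

At every time, $(r_j,q)$ is thus within $\mathcal O(\dt)+o(1)$ in total variation of a pair in which $q\sim\mathcal N(0,sI)$ is independent of $r_j$. By the moment bounds on $q$, using this pair in the averages below makes an error $\mathcal O(\sqrt{\dt})+o(1)$. The walls preserve $|q|$, so as $\theta\to0$,
\begin{align}
\av Q+\frac{\av{|q_{t_*}|^2}}{2s}-\frac d2
=\int_0^{t_*}\md t\left\langle\Col\!\left[\frac{|p-u_j|^2}{2s}-\frac{|p|^2}{2}\right]\right\rangle
=\dt\av{D(u,s)}_0+\mathcal O(\dt^{3/2})\ .
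\label{eq:idealheat}
\end{align}
The final momentum is $-A_j^{-1}q_{t_*}/\sigma$, and the final position is within $\mathcal O(\ell)$ of $\chi(r_0)$, where $r_0$ is the initial position. As $\theta\to0$ and then $\epsilon\to0$, the mean final kinetic and potential energies become
\begin{align}
\frac{\av{|q_{t_*}|^2}}{2s}-\dt\av{\nabla\cdot u}_0+\mathcal O(\dt^{3/2})
\qquad\text{and}\qquad
\av{V_{\rm f}}_0+\dt\av{u\cdot\nabla V_{\rm f}}_0+\mathcal O(\dt^2)\ .
\end{align}
Integration by parts gives $\av{u\cdot\nabla V_{\rm f}}_0=\av{\nabla\cdot u}_0-\av{\Delta F\cdot u}_0$, so the divergence terms cancel. Adding the heat from Eq.~\eqref{eq:idealheat} and subtracting the initial energy $d/2+\av{V_0}_0$ yields
\begin{align}
S(\dt)\ge\dt\av{\Delta F\cdot u-D(u,s)}_0-\mathcal O(\dt^{3/2})\ ,
\end{align}
which proves Eq.~\eqref{eq:construction}.

\section*{S3. Light particles}

The case $f>1$ of Theorem 3 is contained in Eq.~\eqref{eq:sandwich}, so let $0<f<1$. Substituting $v=x/\sqrt\mu$ in Eq.~\eqref{eq:gain} gives
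\begin{align}
G_-\ge\frac{1+1/\mu}{f^2}\Big[2fx-\frac{x^2}{\mu}-2\big(\sqrt{1+x^2}-1\big)\Big]\ .
\end{align}
At $x=f/\sqrt{1-f^2}$ the right side tends to $2(1-\sqrt{1-f^2})/f^2$, which equals the value in Eq.~\eqref{eq:light}.

For the upper bound we may take $P=1$, $B=\nu$ and $\mu>1$. We use Delyon's inequality $e^{y-y^2/6}\le1+y+y^2/3$~\cite{Delyon}. It holds because $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at zero and has derivative $y^3/[9(1+y+y^2/3)]$. Choose
\begin{align}
\psi(p,w)=\ln|a|+\frac{w'^2-w^2}{2}+y-\frac{y^2}{6}\ ,\qquad y=b(c_1-c_2w)\,p\ ,
\end{align}
with constants $c_1$ and $c_2$. At fixed $p$ we have $|\md w'/\md w|=|a|$ and $p'=(p-bw')/a$. Changing variables from $w$ to $w'$, and then renaming $w'$ as $w$, gives
\begin{align}
\E e^{\psi(p',w')}=\E e^{\tilde y-\tilde y^2/6}\le1+\E\tilde y+\tfrac13\E\tilde y^2\ ,\qquad
\tilde y=\frac ba(c_1-c_2w)(p-bw)\ .
\end{align}
The required Gaussian averages are
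\begin{gather}
\E[w'^2-w^2]=b^2(p^2-1)\ ,\qquad \E y=bc_1p\ ,\qquad \E y^2=b^2(c_1^2+c_2^2)p^2\ ,\nonumber\\
\E\tilde y=\frac ba(c_1p+c_2b)\ ,\qquad
\E\tilde y^2=\frac{b^2}{a^2}\big[(c_1^2+c_2^2)p^2+4c_1c_2bp+b^2(c_1^2+3c_2^2)\big]\ .
\end{gather}
Therefore $\Psi\ge\nu(\alpha_2p^2+\alpha_1p+\alpha_0)$, with
\begin{gather}
\alpha_2=b^2\Big[\frac12-(c_1^2+c_2^2)\Big(\frac16+\frac1{3a^2}\Big)\Big]\ ,\qquad
\alpha_1=bc_1\Big[1-\frac1a-\frac{4b^2c_2}{3a^2}\Big]\ ,\nonumber\\
\alpha_0=\ln|a|-\frac{b^2}{2}-\frac{b^2c_2}{a}-\frac{b^4(c_1^2+3c_2^2)}{3a^2}\ .
\end{gather}

Fix $0<c_2<\sqrt{1-f^2}$ and choose $c_1$ so that $\nu\alpha_1=\Delta F=f\nu(1-a)b$. As $\mu\to\infty$ we have $a\to-1$, $b\to0$ and $c_1\to f$, so $\alpha_2>0$ for large $\mu$. Equations~\eqref{eq:saved} and \eqref{eq:path} with $\tilde\Pi=\Pi_0$ then give $S(\dt)\le-\nu\alpha_0\dt$ for every duration. Since $\ln|a|=\frac12\ln(1-b^2)$, we have $\alpha_0/b^2\to c_2-1$, and
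\begin{align}
G_+\le\frac{-4\alpha_0}{f^2b^2(1-a)}\ \longrightarrow\ \frac{2(1-c_2)}{f^2}\ .
\end{align}
Letting $c_2\to\sqrt{1-f^2}$ proves Theorem 3.

\section*{S4. Hard spheres}

Set $\eta_{\rm h}=\frac12\nu b^2\E|n_1|^3$, where $n_1$ is one component of $n$. At large $|p|$, Eq.~\eqref{eq:collision} and $(1-a)^2=\mu b^2$ give, up to errors $\mathcal O(1+|p|^2)$,
\begin{align}
-\Col\tfrac12|p|^2\simeq\eta_{\rm h}|p|^3\ ,\qquad
\tfrac12\E[B(n\cdot w')^2]\simeq\eta_{\rm h}|p|^3\ ,\qquad
\tfrac12\E[B|p'-p|^2]\simeq\mu\eta_{\rm h}|p|^3\ .
\end{align}
Also $\Col\frac12|p-u|^2=(p-u)\cdot\Col p+\frac12\E[B|p'-p|^2]$, with $\Col p=\mathcal O(1+|p|^2)$. In Eq.~\eqref{eq:D}, $p-u$ is Gaussian with width $\sqrt s$. As $|u|\to\infty$ with $1\le s\le|u|$, it follows that
\begin{align}
D(u,s)=\eta_{\rm h}\big[1+\mu/s+o(1)\big]|u|^3\ .
\end{align}

If a continuous function $g(u)$ is asymptotic to $\gamma|u|^3$ with $\gamma>0$, then as $|\Delta F|\to\infty$,
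\begin{align}
\max_u[\Delta F\cdot u-g(u)]\sim\frac{2|\Delta F|^{3/2}}{3\sqrt{3\gamma}}\ .
\label{eq:legendre}
\end{align}
Thus $S_\delta/\dt$ has this form with $\gamma=(1+\mu)\eta_{\rm h}$. By dominated convergence, Eq.~\eqref{eq:construction} extends to constant $u$. With $s=|u|$ it gives a lower bound of the form~\eqref{eq:legendre} with $\gamma=\eta_{\rm h}$.

For the upper bound take $\psi=\vartheta(n\cdot w')^2/2$ with $0<\vartheta<1$. Then $\E[Be^{\psi(p',w')}]=\E[Be^{\vartheta(n\cdot w)^2/2}]=\mathcal O(1+|p|)$, so $\Psi(p)\sim\vartheta\eta_{\rm h}|p|^3$. Equations~\eqref{eq:saved} and \eqref{eq:path} give $S(\dt)\le\dt\max_p[\Delta F\cdot p-\Psi(p)]$. This maximum has the form~\eqref{eq:legendre} with $\gamma=\vartheta\eta_{\rm h}$. Letting $\vartheta\to1$ proves Theorem 4.

\section*{S5. Harmonic traps at any duration}

Let $\bar r$ be the mean final position. In Eqs.~\eqref{eq:path} and \eqref{eq:linear}, take $c=\bar r/\dt$ and let $\tilde\Pi$ be the equilibrium density of the trap centred at $\bar r$. The left side of Eq.~\eqref{eq:path} is $\av W-k|\bar r-\Delta\lambda|^2/2$, so
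\begin{align}
\av W\ge\frac k2|\bar r-\Delta\lambda|^2+\frac{\eta|\bar r|^2}{\dt}\ge W_*\ .
\end{align}
The second inequality is an equality at $\bar r=u\dt$ with $u=\Delta\lambda/(\dt+2\eta/k)$.

Now apply the protocol of Eq.~\eqref{eq:stiffness} with $\Gamma\ge\max(1,2\xi)$. Between the kicks, $x=r-ut$ and $q=p-u$ have zero mean. By Eq.~\eqref{eq:moments}, the moments $X=\av{|x|^2}$, $Y=\av{x\cdot q}$ and $Z=\av{|q|^2}$ obey
\begin{align}
\dot X=2Y\ ,\qquad \dot Y=Z-\kappa X-\xi Y\ ,\qquad \dot Z=-2\kappa Y+2\eta(d+\mu|u|^2-Z)\ .
\label{eq:XYZ}
\end{align}
Energy balance gives
\begin{align}
\av W=W_*+\frac{kX(\dt)+Z(\dt)}{2}-d+\eta\int_0^{\dt}\md t\,(Z-d)\ .
\label{eq:Wharm}
\end{align}

Write $\omega(t)=2\Gamma e^{2\Gamma(\dt-t)}\ge2\Gamma$, so that $\kappa=\omega^2-\Gamma^2$. Define
\begin{align}
J=\av{|q-\Gamma x|^2+\omega^2|x|^2}\ .
\end{align}
Without collisions, $J/\omega$ is the mean of the Ermakov--Lewis invariant~\cite{Lewis}. From the definition, $X\le J/(4\Gamma^2)$ and $Z\le4J$, and hence $|Y|\le J/\Gamma$. Equation~\eqref{eq:XYZ} then gives
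\begin{align}
\dot J=-2\Gamma J+2\xi\Gamma Y+2\eta(d+\mu|u|^2-Z)\le-\Gamma J+2\eta(d+\mu|u|^2)\ .
\end{align}
Therefore $J\le J(0)+2\eta(d+\mu|u|^2)/\Gamma$, where $J(0)$ does not depend on $\Delta\lambda$. Equation~\eqref{eq:Wharm} becomes
\begin{align}
\av W\le W_*+C|\Delta\lambda|^2/\Gamma+C_\Gamma\ ,
\end{align}
with $C$ independent of $\Gamma$ and both constants independent of $\Delta\lambda$. Taking $|\Delta\lambda|\to\infty$ and then $\Gamma\to\infty$ gives $\av W/W_*\to1$.

Finally, the two traps have equal free energies, so $\av W-\Sigma$ is the relative entropy of the final state with respect to the final equilibrium. That equilibrium is Gaussian, so the relative entropy is at least $k|u\dt-\Delta\lambda|^2/2$. In the same limit, $\Sigma\le[1+o(1)]\eta|u|^2\dt$, while $\mathcal W\ge|u|\dt$. The constant in Eq.~\eqref{eq:speed} therefore cannot be increased, which completes the proof of Theorem 5.

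\begin{thebibliography}{99}

\bibitem{Schmiedl} T. Schmiedl and U. Seifert, Optimal finite-time processes in stochastic thermodynamics, Phys. Rev. Lett. \textbf{98}, 108301 (2007).

\bibitem{STEP} S. Blaber, M. D. Louwerse, and D. A. Sivak, Steps minimize dissipation in rapidly driven stochastic systems, Phys. Rev. E \textbf{104}, L022101 (2021).

\bibitem{Gomez} A. Gomez-Marin, T. Schmiedl, and U. Seifert, Optimal protocols for minimal work processes in underdamped stochastic thermodynamics, J. Chem. Phys. \textbf{129}, 024114 (2008).

\bibitem{Blaber} S. Blaber, Delta-function kicks are optimal for rapidly driven inertial stochastic systems, arXiv:2608.25070 (2026).

\bibitem{Aurell} E. Aurell, K. Gawedzki, C. Mej\'ia-Monasterio, R. Mohayaee, and P. Muratore-Ginanneschi, Refined second law of thermodynamics for fast random processes, J. Stat. Phys. \textbf{147}, 487 (2012).

\bibitem{Dechant} A. Dechant and Y. Sakurai, Thermodynamic interpretation of Wasserstein distance, arXiv:1912.08405 (2019).

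\bibitem{Sabbagh} R. Sabbagh, O. Movilla Miangolarra, and T. T. Georgiou, Wasserstein speed limits for Langevin systems, Phys. Rev. Research \textbf{6}, 033308 (2024).

\bibitem{Andersen} H. C. Andersen, Molecular dynamics simulations at constant pressure and/or temperature, J. Chem. Phys. \textbf{72}, 2384 (1980).

\bibitem{Bisi} M. Bisi, J. A. Ca\~nizo, and B. Lods, Entropy dissipation estimates for the linear Boltzmann operator, J. Funct. Anal. \textbf{269}, 1028 (2015), arXiv:1405.0366.

\bibitem{Wannier} G. H. Wannier, Motion of gaseous ions in strong electric fields, Bell Syst. Tech. J. \textbf{32}, 170 (1953).

\bibitem{Crooks} G. E. Crooks, Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences, Phys. Rev. E \textbf{60}, 2721 (1999).

\bibitem{Kawai} R. Kawai, J. M. R. Parrondo, and C. Van den Broeck, Dissipation: The phase-space perspective, Phys. Rev. Lett. \textbf{98}, 080602 (2007).

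\bibitem{Benamou} J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, Numer. Math. \textbf{84}, 375 (2000).

\bibitem{Ammann} H. Ammann and N. Christensen, Delta kick cooling: A new method for cooling atoms, Phys. Rev. Lett. \textbf{78}, 2088 (1997).

\bibitem{Delyon} B. Delyon, Exponential inequalities for sums of weakly dependent variables, Electron. J. Probab. \textbf{14}, 752 (2009).

\bibitem{Lewis} H. R. Lewis, Jr., Classical and quantum systems with time-dependent harmonic-oscillator-type Hamiltonians, Phys. Rev. Lett. \textbf{18}, 510 (1967).

\end{thebibliography}

\end{document}
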